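\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{res}{Result}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\f}{\bm{f}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{A Sharp Dimension-Free Noise Bound for the Regularized Laplacian\\ of Graphs with Independent Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known concentration bounds for the regularized Laplacian of a sparse graph require a regularization $\tau$ that grows with the size of the graph or with its largest degrees. A link with the Bethe-Hessian suggests that the noise level should depend on $\tau$ alone. We prove such a bound. For any graph with independent edges, adjacency matrix $A$, edge probabilities $P$ and regularized degree matrix $D_\tau$, the norm of $D_\tau^{-1/2}(A-\frac{\tau}{1+\tau}P)D_\tau^{-1/2}$ exceeds $(1+\eps)/\sqrt{1+\tau}$ with probability $O(\sum_j\max_iP_{ij}^2)$. The implied constant depends only on $\eps$ and on a positive lower bound for $\tau$. Nothing is assumed about the degrees, and the level $1/\sqrt{1+\tau}$ cannot be lowered. For fixed $\tau$, a finer form of the bound shows that the failure probability also vanishes whenever $P$ has bounded rank and vanishing entries. We also determine the worst-case limit of the norm over all $P$ with entries at most $n^{-\alpha}$, for $0<\alpha<1$ with $1/\alpha$ not an integer.
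\end{abstract}

\noindent\textbf{Keywords:} regularized Laplacian, Bethe-Hessian, matrix concentration, inhomogeneous random graphs, spectral clustering

\section{Introduction}

Spectral clustering recovers the communities of a graph from a few eigenvectors of a matrix built from its adjacency matrix $A\in\{0,1\}^{n\times n}$ and its degree matrix $D=\diag(d_1,\dots,d_n)$ \cite{luxburg}. On sparse graphs the usual choices fail, because their leading eigenvectors sit on hubs or on dangling trees. A standard remedy is regularization \cite{cct,amini,qr}. One sets $D_\tau=D+\tau I_n$ and uses $L_\tau^{\rm sym}=D_\tau^{-1/2}AD_\tau^{-1/2}$, or $L^{\rm rw}_\tau=D_\tau^{-1}A$, which has the same eigenvalues. The basic question about this method is how much noise a given $\tau$ leaves in the spectrum.

The available answers call for a large $\tau$. Let $P$ be the matrix of edge probabilities. The bounds of \cite{qr,jy} need $\tau\gg\log n$ as soon as some expected degree is bounded. Le, Levina and Vershynin removed the logarithm. The proof of \cite[Theorem 4.1]{llv} gives, with high probability,
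\begin{equation}\label{eq:llv}
\big\|D_\tau^{-1/2}(A-P)D_\tau^{-1/2}\big\|=O\Big(\frac{\sqrt d+\sqrt\tau}{\tau}\Big),\qquad d=n\max_{ij}P_{ij},
\end{equation}
and the refinement \cite{chl} keeps this estimate. In a heterogeneous network $d$ can be a power of $n$ while the average degree stays bounded.

Dall'Amico, Couillet and Tremblay \cite{dct} argued for a very different choice. They observed that $1/r$ is an eigenvalue of $L^{\rm rw}_{r^2-1}$ exactly when the Bethe-Hessian $H_r=(r^2-1)I_n+D-rA$ of \cite{skz} is singular. From this they derived, with sketches of proof, the value $\tau=\zeta^2-1$ for a community whose population eigenvalue is $1/\zeta$. The degrees do not enter this value. It can only be right if the noise level of $L_\tau^{\rm sym}$ is at most $1/\sqrt{1+\tau}$, even when $\tau$ is far below the degrees. The rigorous theory of $H_r$ at bounded degree \cite{fm,sz,dm1,dm2} does not reach this regime: it treats models with a common expected degree $c$, and $r\ge\sqrt c$.

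In this article we prove that, for a graph with independent edges and any $\tau>0$,
\begin{equation}\label{eq:intro}
\Big\|D_\tau^{-1/2}\Big(A-\frac{\tau}{1+\tau}P\Big)D_\tau^{-1/2}\Big\|\le\frac{1+\eps}{\sqrt{1+\tau}}
\end{equation}
outside an event of probability $O(\sum_j\delta_j^2)$. Here $\delta_j\le\max_iP_{ij}$ is defined in \eqref{eq:delta}, and the implied constant depends only on $\eps$ and on a lower bound for $\tau$. For fixed $\tau$ and $\eps$, the probability vanishes if $\max P_{ij}=o(n^{-1/2})$. It also vanishes if $P$ has bounded rank and $\max P_{ij}\to0$. Neither case involves a further condition on the degrees.

Inequality \eqref{eq:intro} belongs to a family of bounds indexed by a number $g$ of cycles (Theorem~\ref{thm:main}). We match this family with lower bounds (Theorem~\ref{thm:lower}). Together they show that, in the worst case, the tail of the norm is that of the appearance of a small dense subgraph. For degree-corrected block models we deduce that any fixed $\tau>\zeta^2-1$ isolates the community once the average degree is large, provided that the second moment of the normalized degree weights is $o(n)$ (Corollary~\ref{cor:sbm}).

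Sharp spectral bounds at bounded degree are usually obtained by counting non-backtracking walks \cite{friedman,blm} or by the polynomial method \cite{cgtv}. We use neither. We let the random matrix act on polynomials of its own entries, a viewpoint developed for Gaussian matrices in \cite{bknpw}. Our main observation is that the Bethe-Hessian, suitably centered, is almost positive on low-degree polynomials whose monomials have few cycles. A weighted estimate in the manner of Combes and Thomas \cite{ct} then converts this positivity into a probability bound.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} states, proves and discusses the results, and Section~\ref{sec:conclusion} concludes.

\medskip
\noindent{\bf Notations.} Vectors are in bold, $\bm e_i$ is a coordinate vector and $|\cdot|$ is the Euclidean norm. For a random vector, $\|\x\|^2=\E|\x|^2$. For a symmetric matrix $Y$, $\|Y\|$ is the operator norm and the $s_i(Y)$ are the eigenvalues. Graphs are finite and simple. The cycle rank of a graph $F$ is $\beta(F)=\#\text{edges}-\#\text{nodes}+\#\text{components}$. Throughout, $r=\sqrt{1+\tau}$.

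\section{Model}\label{sec:model}

Let $P\in[0,1]^{n\times n}$ be symmetric. The matrix $A$ is symmetric with zero diagonal, and its entries $A_{ij}$, $i<j$, are independent Bernoulli variables of mean $P_{ij}$. The diagonal of $P$ is arbitrary, so that $P$ may have low rank. Put
\begin{equation}\label{eq:delta}
\bar d_i=\sum_jP_{ij},\qquad w_i=\bar d_i+r^2,\qquad W=\diag(w_i),\qquad \delta_j=\max_i\frac{r^2P_{ij}}{w_i}.
\end{equation}
Up to the factor $r^2$, $\delta_j$ is the largest probability with which the regularized random walk $W^{-1}P$ steps into $j$. We have
\begin{equation}\label{eq:deltabounds}
\delta_j\le\max_iP_{ij},\qquad \sum_j\delta_j\le r^2\rank(P).
\end{equation}
The second bound follows from the classical maximal-volume argument. Choose $\rank(P)$ rows of $W^{-1}P$ that span the largest volume. By Cramer's rule, every row is a combination of them with coefficients in $[-1,1]$, so it is entrywise at most their sum. Each of them sums to at most one.

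Our main example is the degree-corrected stochastic block model (DC-SBM) \cite{kn}. It has labels $\ell_i\in\{1,\dots,k\}$, weights $\theta_i>0$ with $\sum_i\theta_i=n$, and
\[
P_{ij}=\theta_i\theta_jC_{\ell_i\ell_j}/n\le 1.
\]
Let $\pi_a=\frac1n\sum_{i:\ell_i=a}\theta_i$, $\Pi=\diag(\pi_a)$ and $\Phi=\frac1n\sum_i\theta_i^2$. As in \cite{dct}, we assume $C\Pi\bm 1=c\bm 1$, so that $\bar d_i=c\theta_i$, and we write the nonzero eigenvalues of $C\Pi$ as $c/\zeta_p$, with $|\zeta_p|\ge1$. Since $C_{ab}\le c/\pi_{\min}$,
\begin{equation}\label{eq:deltasbm}
\sum_j\delta_j^2\le\frac{r^4\,\Phi}{\pi_{\min}^2\,n}.
\end{equation}

\section{Main result}\label{sec:main}

\subsection{Relation between the noise level and the Bethe-Hessian}

For an integer $g\ge0$, define
\[
\lambda_g(\tau)=\sup\big\{\|L_\tau^{\rm sym}(F)\|:\ F\text{ a graph with }\beta(F)\le g\big\}.
\]
These numbers are nondecreasing in $g$, and cliques show that they tend to $1$. The Bethe-Hessian is known to be positive semidefinite on trees (see e.g.\ \cite{dm2}). The next lemma is a mild extension of this fact.

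\begin{lem}\label{lem:cycles}
We have $\lambda_g(\tau)\ge1/\sqrt{1+\tau}$, with equality if $g\le1+\tau/2$. In particular equality holds for $g=1$ and every $\tau>0$.
\end{lem}

\begin{proof}
The star with $m$ leaves has eigenvalue $r^{-1}\sqrt{m/(m+\tau)}$, which gives the inequality. By Perron--Frobenius, $\|L^{\rm sym}_\tau(F)\|\le1/r$ is equivalent to $H_r(F)\succeq0$. Suppose that this fails for some $F$ with $\beta(F)\le1+\tau/2$, and take such an $F$ with the fewest nodes. It is connected. Attaching a leaf $j$ to a node $i$ adds $(x_i-rx_j)^2$ to $\x^TH_r\x$, so all degrees of $F$ are at least $2$.

Since $H_z(F)\succ0$ for large $z$, the matrix $H_z(F)$ is singular for some $z>r$. By the Ihara--Bass formula \cite{bass}, such a $z$ is an eigenvalue of the non-backtracking matrix of $F$. In the square of that matrix, the row of the directed edge $i\to j$ has sum
\[
\sum_{l\sim j,\,l\ne i}(d_l-1)=1+(d_j-2)+\sum_{l\sim j,\,l\ne i}(d_l-2)\le1+\sum_l(d_l-2)=2\beta(F)-1\le r^2 .
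\]
Hence $z\le r$, a contradiction.
\end{proof}

A random graph has many cycles, and its Bethe-Hessian must be centered to become positive. The centering that we use already appears in the following result, which we recall only for comparison.

\begin{res}[from {\cite[Theorem 5.1]{fm}}]
Let $P_{ij}=c/n$, with $c>1$ and $r>\sqrt c$ fixed. With high probability, $H_r+\frac\tau rP+r^2(c^{-1/2}-r^{-1})I_n\succ0$.
\end{res}

A related inequality for growing degrees is used in \cite{adk}. Both rest on the spectral radius of a non-backtracking matrix, which is what confines them to $r$ of order $\sqrt c$ or larger.

\subsection{The noise level of the regularized Laplacian}

Define the noise matrix
\[
N_\tau=D_\tau^{-1/2}XD_\tau^{-1/2},\qquad X=A-\frac{\tau}{1+\tau}P .
\]

\begin{thm}\label{thm:main}
Let $\tau_0,\eps\in(0,1]$ and let $g\ge0$ be an integer. There is a constant $\Gamma=\Gamma(\tau_0,\eps,g)$ such that, for every $n$, every $P$ and every $\tau\ge\tau_0$,
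\begin{equation}\label{eq:main}
\E\sum_{i=1}^n\Big(\frac{|s_i(N_\tau)|}{\lambda_g(\tau)}-1-\eps\Big)_+\le\Gamma\sum_{j=1}^n\delta_j^{g+1}
\end{equation}
and
\begin{equation}\label{eq:mainprob}
\Pb\big(\|N_\tau\|>(1+\eps)\lambda_g(\tau)\big)\le\Gamma\sum_{j=1}^n\delta_j^{g+1}.
\end{equation}
\end{thm}

By Lemma~\ref{lem:cycles}, the case $g=1$ is \eqref{eq:intro}. If the entries of $P$ are at most $q$, then \eqref{eq:deltabounds} bounds $\sum_j\delta_j^{g+1}$ both by $nq^{g+1}$ and by $(1+\tau)\rank(P)\,q^g$. The levels $\lambda_g(\tau)$ and the powers of $q$ are matched by the next theorem.

\begin{thm}\label{thm:lower}
Fix $\tau>0$.
\begin{enumerate}[label=(\roman*)]
\item Let $g\ge1$ and $\lambda<\lambda_g(\tau)$. There are $\eta,q_0>0$ such that, whenever $1/n\le q\le q_0$, some $P$ with entries at most $q$ satisfies $\Pb(\|N_\tau\|>\lambda)\ge1-\exp(-\eta nq^g)$.
\item Let $P_{ij}=c/n$ with $c>0$ fixed. Then $\|N_\tau\|\to1/\sqrt{1+\tau}$ in probability. Moreover $\|L_\tau^{\rm sym}-Y\|\ge1/\sqrt{1+\tau}-o(1)$ with high probability, for any matrices $Y$ of rank $o(n)$, even random ones.
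\end{enumerate}
\end{thm}

Fix $\tau$ and a level $\lambda\in(1/r,1)$ that is not one of the $\lambda_g(\tau)$. Let $\gamma$ be the least $g$ with $\lambda_g(\tau)>\lambda$. The two theorems give, uniformly in $1/n\le q\le q_0$,
\begin{equation}\label{eq:stair}
\sup_{P:\ \max P_{ij}\le q}\Pb(\|N_\tau\|>\lambda)\asymp\min(1,nq^{\gamma}).
\end{equation}
They also identify the worst case for $q=n^{-\alpha}$, when $0<\alpha<1$ and $1/\alpha$ is not an integer. With high probability $\|N_\tau\|\le\lambda_{\lfloor1/\alpha\rfloor}(\tau)+o(1)$ for every sequence of such $P$, and no smaller constant has this property. Tails governed by small dense subgraphs, as in \eqref{eq:stair}, are known for random regular graphs \cite{friedman,cgtv}.

For community detection we obtain the following.

\begin{cor}\label{cor:sbm}
Consider a sequence of DC-SBMs with $k$ fixed, $\pi_{\min}$ bounded away from $0$, $c\ge1$ and $\Phi=o(n)$. Fix $\tau>0$ and $\eps\in(0,1]$. Call an eigenvalue of $L^{\rm rw}_\tau$ an outlier if its modulus exceeds $(1+\eps)/\sqrt{1+\tau}$.
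\begin{enumerate}[label=(\roman*)]
\item With probability $1-O(\Phi/n)$, there are at most $k$ outliers.
\item Let $\bm v$ be an eigenvector of $C\Pi$ for $c/\zeta_p$, and put $y_i=v_{\ell_i}$. Suppose that $\Delta=|\zeta_p|^{-1}-(1+\eps)/\sqrt{1+\tau}$ is positive. Let $\phi$ be the angle, in the inner product given by $D_\tau$, between $\y$ and the span of the outlier eigenvectors. Then
\[
\E\sin^2\phi\le\frac{96\,(1+\tau/\zeta_p^2)}{\pi_{\min}\,\Delta^2\,c}+o(1).
\]
\end{enumerate}
\end{cor}

\subsection{Proof of Theorem \ref{thm:main}}

Write $\lambda=\lambda_g(\tau)\ge1/r$. The symbol $\lesssim$ hides factors that depend only on $(\tau_0,\eps,g)$. For instance $r^2\le2\tau/\tau_0\lesssim\tau$. Inequality \eqref{eq:mainprob} follows from \eqref{eq:main} with $\eps/2$ and Markov's inequality. Both sides of \eqref{eq:main} are continuous in $P$, so we assume $0<P_{ij}<1$. The core of the proof is an estimate on principal submatrices.

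\begin{prop}\label{prop:key}
There is $\delta_*\in(0,1)$, depending only on $(\tau_0,\eps,g)$, with the following property. Let $0<\delta\le\delta_*$, and let $V$ be a set of nodes with $\delta_j\le\delta$ for all $j\in V$. Restrict $N_\tau$, $D_\tau$ and $W$ to $V\times V$, the degrees remaining those of the whole graph. Let $Q$ be the spectral projector of the restricted $N_\tau$ on $\{|s|>(1+\eps)\lambda\}$. If $\f\in\R^V$ is an affine function of $A$, then
\[
\|QD_\tau^{-1/2}\f\|^2\lesssim\delta^{g+1}\|W^{-1/2}\f\|^2 .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}, given Proposition \ref{prop:key}]
Number the nodes so that $\delta_1\le\dots\le\delta_n$, and let $N^{(i)}$ be the leading $i\times i$ block of $N_\tau$. Put $\varphi(s)=(|s|-(1+\eps)\lambda)_+$ and $\tr\varphi(N^{(0)})=0$. It suffices to prove
\begin{equation}\label{eq:increment}
\E\big[\tr\varphi(N^{(i)})-\tr\varphi(N^{(i-1)})\big]\lesssim\delta_i^{g+1}/r ,
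\end{equation}
then to sum over $i$ and use $1/r\le\lambda$.

Restrict all matrices to $V=\{1,\dots,i\}$. Let $Y=N^{(i)}$, and let $Y'$ be $Y$ with its last row and column set to zero. The function $\varphi$ is convex, with subgradient $\varphi'(s)={\rm sign}(s)\mathbf 1_{|s|>(1+\eps)\lambda}$. Put $\f=2X\bm e_i-X_{ii}\bm e_i$. Klein's trace inequality gives
\[
\tr\varphi(Y)-\tr\varphi(Y')\le\tr\big[\varphi'(Y)(Y-Y')\big]
=(D_\tau^{-1/2}\bm e_i)^T\varphi'(Y)D_\tau^{-1/2}\f
\le|QD_\tau^{-1/2}\bm e_i|\,|QD_\tau^{-1/2}\f| .
\]
Since $\E X_{ij}^2\le P_{ij}$, we have $\|\f\|^2\le4w_i$.

If $\delta_i\le\delta_*$, apply Cauchy--Schwarz and then Proposition~\ref{prop:key} to $\bm e_i$ and to $\f$. As $\|W^{-1/2}\bm e_i\|^2=1/w_i$ and $\|W^{-1/2}\f\|^2\le4w_i/r^2$, this gives \eqref{eq:increment}.

If $\delta_i>\delta_*$, drop $Q$. We have $\E(d_i+1)^{-1}=\int_0^1\E u^{d_i}du\le\int_0^1\exp(-(1-u)\E d_i)\,du\le1/\E d_i$. Hence
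\[
\|D_\tau^{-1/2}\bm e_i\|^2\le\min\Big(\frac1\tau,\frac1{\tau_0\E d_i}\Big)\lesssim\frac1{w_i},\qquad \|D_\tau^{-1/2}\f\|^2\le\frac{4w_i}{\tau}\lesssim\frac{w_i}{r^2},
\]
and \eqref{eq:increment} follows again.
\end{proof}

It remains to prove Proposition~\ref{prop:key}. From now on, matrices are restricted to $V\times V$, and vectors of $\R^V$ are extended by zero outside $V$. We write $|\y|_W=|W^{1/2}\y|$ and $\|\x\|_W=\|W^{1/2}\x\|$. The hypothesis on $V$ is used in the form
\begin{equation}\label{eq:small}
r^2P_{ij}\le\delta w_j\qquad(i,j\in V).
\end{equation}

\paragraph{Expansion in edge sets.}
For $|t|\le1$, put $\rho=t/\lambda\in[-r,r]$ and
\[
M(t)=D_\tau-\rho X=\tau I+\frac{\rho\tau}{r^2}P+\sum_eA_eh_e .
\]
Here $e=\{i,j\}$ runs over all pairs of distinct nodes, which we call edges. The symbol $h_e$ denotes both the quadratic form $h_e(\y)=y_i^2+y_j^2-2\rho y_iy_j$ on $\R^V$ and its matrix. Note that $\|h_e\|\le2r$. When $\lambda=1/r$, $M(1)$ is the centered Bethe-Hessian $H_r+\frac\tau rP$.

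The products $\chi_S=\prod_{e\in S}(A_e-P_e)/\sqrt{P_e(1-P_e)}$, indexed by the sets $S$ of edges, form an orthonormal basis of the functions of $A$. We write a random vector as $\x=\sum_S\x_S\chi_S$ with $\x_S\in\R^V$, and we put $\langle\x,\y\rangle=\E\,\x^T\y$. Conditioning on $A_e=1$ in the term of index $e$ gives
\begin{equation}\label{eq:form}
\langle\x,M(t)\x\rangle=\sum_S\Big[\tau|\x_S|^2+\frac{\rho\tau}{r^2}\x_S^TP\x_S+\sum_{e\in S}h_e(\bm a+\bm b)\Big],
\end{equation}
where, for each pair $(S,e)$,
\[
T=S\setminus\{e\},\qquad\bm a=\sqrt{1-P_e}\,\x_S,\qquad\bm b=\sqrt{P_e}\,\x_T .
\]

Call an edge \emph{inner} if both its endpoints are in $V$. Let $U(S)$ be the set of endpoints of the inner edges of $S$, and let $\beta(S)$ be the cycle rank of the graph that these edges form. Define
\[
K=\lfloor\delta^{-1/8}\rfloor\ge1,\qquad\cR=\{S:\ |S|\le K,\ \beta(S)\le g\}.
\]
The family $\cR$ is closed under taking subsets. Let $\cH$ be the space of random vectors with $\x_S=0$ for $S\notin\cR$, and let $R$ be the orthogonal projector on $\cH$.

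\paragraph{Positivity on $\cH$.}

\begin{lem}\label{lem:pos}
For $\x\in\cH$ and $|t|\le1$, we have $\langle\x,M(t)\x\rangle\ge-14K\sqrt\delta\,\|\x\|_W^2$.
\end{lem}

\begin{proof}
If $e$ is not inner, then $h_e\succeq0$ and we drop its terms from \eqref{eq:form}. Let $e=\{i,j\}\in S$ be inner. Call an endpoint of $e$ a \emph{leaf} if it is not in $U(T)$, that is, if $e$ is the only inner edge of $S$ that contains it. Put $\sigma_j=2r^2(\sqrt\delta\,a_j^2+2b_j^2/\sqrt\delta)$, and likewise for $i$. We claim that
\begin{equation}\label{eq:cases}
h_e(\bm a+\bm b)\ge
\begin{cases}
-\tau a_i^2-\tau a_j^2-\dfrac{2\rho\tau}{r^2}b_ib_j&\text{if $i$ and $j$ are leaves},\\[4pt]
-\tau a_j^2-\sigma_j&\text{if only $j$ is a leaf},\\[2pt]
h_e(\bm a)-\sigma_i-\sigma_j&\text{if neither is a leaf}.
\end{cases}
\end{equation}
For the first inequality, write $y_\pm=(y_i\pm y_j)/\sqrt2$. When $\rho=r$, the difference of the two sides equals
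\[
\frac{r-1}{r}(ra_+-b_+)^2+\frac{r+1}{r}(ra_-+b_-)^2\ge0 .
\]
Changing the sign of coordinate $j$ gives the case $\rho=-r$, and both sides are affine in $\rho$. The second inequality follows from $h_e(\y)+\tau y_j^2=(y_i-\rho y_j)^2+(r^2-\rho^2)y_j^2\ge0$ and $2|a_jb_j|\le\sqrt\delta\,a_j^2+b_j^2/\sqrt\delta$. The third follows by expanding the form and using $\|h_e\|\le2r^2$ in the same way.

Insert \eqref{eq:cases} into \eqref{eq:form}. We sort the resulting terms into three groups.

\emph{Main terms.} Fix $S\in\cR$. Each leaf $j$ occurs in \eqref{eq:cases} for exactly one $e\in S$, and $a_j^2\le x_{S,j}^2$. Let $\y$ be $\x_S$ with the leaf coordinates set to zero. Then $\tau|\x_S|^2$, the terms $-\tau a_j^2$ and the terms $h_e(\bm a)$ add up to at least
\[
\tau|\y|^2+\sum_e(1-P_e)h_e(\y),
\]
the sum being over the inner edges of $S$ that have no leaf. Keep each of these edges with probability $1-P_e$, and call $F$ the resulting graph on $V$. The display is the average of $\y^T(D_\tau(F)-\rho A(F))\y$. It is nonnegative, because $\beta(F)\le g$ and $|\rho|\lambda_g(\tau)\le1$.

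\emph{The terms $\sigma_j$.} A node lies in at most $K$ edges of a set $S\in\cR$. So the parts involving $a_j^2$ total at most $2K\sqrt\delta\,\|\x\|_W^2$. Whenever $\sigma_j$ occurs, the other endpoint $i$ belongs to $U(T)$, and $|U(T)|\le2K$ if $\x_T\neq0$. By \eqref{eq:small}, the parts involving $b_j^2$ total at most
\[
\frac4{\sqrt\delta}\sum_T\sum_{j\in V}\sum_{i\in U(T)}r^2P_{ij}x_{T,j}^2\le8K\sqrt\delta\,\|\x\|_W^2 .
\]

\emph{The centering.} Fix $T\in\cR$. Every inner edge with both endpoints outside $U(T)$ can be added to $T$, and it then falls in the first case of \eqref{eq:cases}. The terms in $b_ib_j$ therefore cancel all terms of $\frac{\rho\tau}{r^2}\x_T^TP\x_T$ whose indices $i\ne j$ are both outside $U(T)$. By \eqref{eq:small} and Cauchy--Schwarz, $r\sum_jP_{ij}|x_{T,j}|\le\sqrt{\delta w_i}\,|\x_T|_W$ for $i\in V$. The remaining terms thus have total modulus at most
\[
r\sum_jP_{jj}x_{T,j}^2+2r\sum_{i\in U(T)}|x_{T,i}|\sum_jP_{ij}|x_{T,j}|\le\big(\delta+2\sqrt{2K\delta}\big)|\x_T|_W^2\le4K\sqrt\delta\,|\x_T|_W^2 .
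\]
Adding the three groups proves the lemma.
\end{proof}

Put $t_0=1/(1+\eps)$ and $\kappa=\eps\tau_0/64$.

\begin{lem}\label{lem:coercive}
If $\delta_*$ is small enough, then for $\x\in\cH$ and $|t|\le t_0$,
\[
\langle\x,M(t)\x\rangle\ge2\kappa\sum_S\frac{|\x_S|_W^2}{|S|+1}.
\]
\end{lem}

\begin{proof}
Consider first $M(0)=D_\tau$. In \eqref{eq:form}, use $(a_j+b_j)^2\ge u(b_j^2/2-a_j^2)$, which holds for $0\le u\le1$, with $u=\tau_0/(2|S|)$. Since $\sum_{e\ni j,\,e\notin T}P_e\ge\bar d_j-|T|-1$, we get
\[
\langle\x,D_\tau\x\rangle\ge\sum_S\sum_j\Big(\tau-\frac{3\tau_0}4+\frac{\tau_0\bar d_j}{4(|S|+1)}\Big)x_{S,j}^2\ge\frac{\tau_0}8\sum_S\frac{|\x_S|_W^2}{|S|+1}.
\]
Now $M(t)=(1-t_0)D_\tau+t_0M(t/t_0)$ and $1-t_0\ge\eps/2$. Lemma~\ref{lem:pos} gives the claim once $14K(K+1)\sqrt\delta\le2\kappa$. This holds for small $\delta$, since $K\le\delta^{-1/8}$.
\end{proof}

\paragraph{Weighted estimates.}
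By Lemma~\ref{lem:coercive}, $RM(t)$ is invertible on $\cH$ for $|t|\le t_0$. We now show that its inverse puts little mass on sets that are large or contain cycles. Let $\bar m=4g+8$, and let $l_0\ge2\bar m$ be a constant chosen below. For $0\le m\le\bar m$ and $S\in\cR$, put
\[
\omega_m(S)=(|S|+l_0)^{m-3\beta(S)}\,\delta^{-\beta(S)/2},
\]
and define
\[
[\x]_m=\Big(\sum_{S\in\cR}\omega_m(S)^2|W^{1/2}\x_S|^2\Big)^{1/2},\qquad
[\f]_m^*=\Big(\sum_{S\in\cR}\omega_m(S)^2|W^{-1/2}\f_S|^2\Big)^{1/2}.
\]

\begin{lem}\label{lem:weights}
One can choose $l_0$ and then $\delta_*$, depending only on $(\tau_0,\eps,g)$, so that for all $\x\in\cH$ and $0\le m\le\bar m-1$:
\begin{enumerate}[label=(\alph*)]
\item $[M(t)\x]^*_m\lesssim[\x]_{m+1}$ for $|t|\le1$;
\item $[\x]_m\lesssim[M(t)\x]^*_{m+1}$ for $|t|\le t_0$;
\item $\|(I-R)M(t)\x\|\lesssim r\,\delta^{(g+1)/2}\,[\x]_{\bar m-3}$ for $|t|\le1$.
\end{enumerate}
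\end{lem}

\begin{proof}
In the basis $(\chi_S)$, multiplication by $M(t)$ equals $J+B+B^*$, where
\[
(J\x)_S=\Big(\E M(t)+\sum_{e\in S}(1-2P_e)h_e\Big)\x_S,\qquad
(B\x)_S=\sum_{e\in S}\sqrt{P_e(1-P_e)}\,h_e\x_{S\setminus\{e\}} .
\]
We have $\E X=P/r^2-\diag(P_{ii})$ and $\|W^{-1/2}PW^{-1/2}\|\le1$. Hence
\begin{equation}\label{eq:J}
|W^{-1/2}(J\x)_S|\le(3+2|S|)\,|\x_S|_W .
\end{equation}

Write $B=B_0+B_1$, where $B_0$ collects the pairs $(S,e)$ with $\beta(S)=\beta(T)$, and $B_1$ those with $\beta(S)=\beta(T)+1$. In $B_1$, both endpoints of $e$ lie in $U(T)$. Let $\x^{(l)}$ be the part of $\x$ on the sets of size $l$. By Cauchy--Schwarz over the $l$ edges of $S$, for $\nu\in\{0,1\}$,
\[
\|B_\nu\x^{(l-1)}\|^2\le4r^2l\sum_{|T|=l-1}\ \sum_{e=\{i,j\}}P_e\,(x_{T,i}^2+x_{T,j}^2),
\]
where $e$ runs over the edges that $B_\nu$ adds to $T$. Using $\bar d_j\le w_j$ for $B_0$, and \eqref{eq:small} with $|U(T)|\le2l$ for $B_1$, we obtain
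\begin{equation}\label{eq:B}
\|B_0\x^{(l-1)}\|\le2r\sqrt l\,\|\x^{(l-1)}\|_W,\qquad\|B_1\x^{(l-1)}\|\le3rl\sqrt\delta\,\|\x^{(l-1)}\|_W .
\end{equation}
As $W\succeq r^2I$, the operators $W^{-1/2}B_0W^{-1/2}$ and $W^{-1/2}B_1W^{-1/2}$ have norms at most $2\sqrt l$ and $3l\sqrt\delta$ from size $l-1$ to size $l$. The same proof applies if each term $(S,e)$ is multiplied by a scalar of modulus at most one.

Choose $l_0\ge 2\bar m$ with $16\bar m^2/\sqrt{l_0}+9/l_0\le\kappa$. Then take $\delta_*$ small enough for Lemma~\ref{lem:coercive} and for
\begin{equation}\label{eq:choice}
3(K+l_0)^3\sqrt\delta\le1 .
\end{equation}
For $S\in\cR$ of size $l$ and $e\in S$, let $\vartheta=\omega_m(S)/\omega_m(T)$. Since $|m-3\beta(T)|\le\bar m$, for every $m\in[0,\bar m]$ we have
\begin{equation}\label{eq:ratio}
|\log\vartheta|\le\frac{2\bar m}{l+l_0}\le1\ \text{ in }B_0,\qquad
1\le\vartheta\le\frac{3}{(l+l_0)^3\sqrt\delta}\ \text{ in }B_1 .
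\end{equation}

(a) Conjugating by the weights multiplies the terms of $B$ by $\vartheta$ and those of $B^*$ by $1/\vartheta$. By \eqref{eq:J}, \eqref{eq:B} and \eqref{eq:ratio}, each of $J,B_0,B_1,B_0^*,B_1^*$ maps $\x^{(l)}$ to a vector whose $[\,\cdot\,]_m^*$ is $\lesssim(l+1)[\x^{(l)}]_m$. For each of these operators, the images of different sizes have disjoint supports. This proves (a).

(b) Let $\omega=\omega_{m+1/2}$, acting on $\cH$ by $(\omega\x)_S=\omega(S)\x_S$, and put $\y=\omega\x$. Then
\[
\langle\y,\omega RM(t)\x\rangle-\langle\y,M(t)\y\rangle=\sum_{S\in\cR}\sum_{e\in S}(\vartheta+\vartheta^{-1}-2)\sqrt{P_e(1-P_e)}\ \y_S^Th_e\y_T .
\]
The factor $\vartheta+\vartheta^{-1}-2\ge0$ is at most $8\bar m^2/(l+l_0)^2$ in $B_0$ and at most $\vartheta$ in $B_1$. The sets of size $l$ thus contribute, in modulus, at most
\[
\Big(\frac{16\bar m^2\sqrt l}{(l+l_0)^2}+\frac{9l}{(l+l_0)^3}\Big)\|\y^{(l)}\|_W\|\y^{(l-1)}\|_W\le\frac{\kappa}{l+1}\cdot\frac{\|\y^{(l)}\|_W^2+\|\y^{(l-1)}\|_W^2}2 .
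\]
Put $\Sigma=\sum_S|\y_S|_W^2/(|S|+1)$. Lemma~\ref{lem:coercive} and Cauchy--Schwarz give
\[
\kappa\Sigma\le\langle\y,\omega RM(t)\x\rangle\le\Sigma^{1/2}\,[M(t)\x]^*_{m+1}.
\]
Since $[\x]_m^2\le\Sigma$, this proves (b).

(c) The operators $J$ and $B^*$ preserve $\cH$, so $(I-R)M(t)\x=(I-R)B\x$. A term of $B$ leaves $\cR$ in one of two ways.

The first is that $|T|=K$. Then \eqref{eq:choice} gives $\omega_{\bar m-3}(T)\ge(K+1)^{4g+5}\ge(K+1)\delta^{-(g+1)/2}$. By \eqref{eq:B}, these terms have norm at most $5r\delta^{(g+1)/2}[\x]_{\bar m-3}$.

The second is that $|T|=l-1<K$, $\beta(T)=g$ and the term belongs to $B_1$. Then $\omega_{\bar m-3}(T)\ge l\,\delta^{-g/2}$. By \eqref{eq:B} and the orthogonality of different sizes, these terms have norm at most $3r\delta^{(g+1)/2}[\x]_{\bar m-3}$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:key}]
Since $\f$ is affine in $A$, it is supported on sets of size at most one. So $\f\in\cH$ and $[\f]^*_{\bar m}\lesssim\|W^{-1/2}\f\|$. For $|t|\le t_0$, let $\bm\psi_t\in\cH$ be the solution of $RM(t)\bm\psi_t=\f$. It is smooth in $t$, and
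\[
RM(t)\bm\psi_t'=-R\big(M(1)-M(0)\big)\bm\psi_t .
\]
Lemma~\ref{lem:weights}(b) gives $[\bm\psi_t]_{\bar m-1}\lesssim\|W^{-1/2}\f\|$. Parts (b) and (a) then give $[\bm\psi'_t]_{\bar m-3}\lesssim[\bm\psi_t]_{\bar m-1}$. Consider the residual
\[
\bm\xi_t=M(t)\bm\psi_t-\f=(I-R)M(t)\bm\psi_t .
\]
Its derivative is $(I-R)\big[M(t)\bm\psi'_t+(M(1)-M(0))\bm\psi_t\big]$. By part (c),
\begin{equation}\label{eq:residual}
\|\bm\xi_t\|^2+\|\bm\xi_t'\|^2\lesssim r^2\delta^{g+1}\|W^{-1/2}\f\|^2\qquad(|t|\le t_0).
\end{equation}

Now fix a realization of $A$. Let $\bm u$ be a unit eigenvector of the restricted $N_\tau$, with eigenvalue $s$ such that $|s|>(1+\eps)\lambda$. The point $t=\lambda/s$ lies in $[-t_0,t_0]$, and $M(t)D_\tau^{-1/2}\bm u=0$ there. Therefore
\[
\bm u^TD_\tau^{-1/2}\f=-\bm u^TD_\tau^{-1/2}\bm\xi_{\lambda/s}.
\]
On an interval of length at least one, a smooth function $G$ satisfies $\sup G^2\le2\int(G^2+G'^2)$. Apply this to $G(t)=\bm u^TD_\tau^{-1/2}\bm\xi_t$, and sum over an orthonormal eigenbasis of the range of $Q$. Bessel's inequality and $D_\tau\succeq\tau I$ give
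\[
|QD_\tau^{-1/2}\f|^2\le\frac2\tau\int_{-t_0}^{t_0}\big(|\bm\xi_t|^2+|\bm\xi'_t|^2\big)\,dt .
\]
Take expectations, and use \eqref{eq:residual} and $r^2\lesssim\tau$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:lower} and Corollary \ref{cor:sbm}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Choose a connected graph $F$ with $\beta=\beta(F)\le g$ and $\|L^{\rm sym}_\tau(F)\|>\lambda$. Let $m=\lceil1/q\rceil$. Let $P$ equal $1/m$ on $\lfloor n/m\rfloor$ disjoint diagonal blocks of size $m$, and $0$ elsewhere.

Let $Z$ count the connected components isomorphic to $F$ in one block. For large $m$ we have $\E Z\asymp m^{1-\beta}$. Distinct components are disjoint, so $\E Z(Z-1)=O(m^{2-2\beta})$. Hence $\Pb(Z\ge1)\ge(\E Z)^2/\E Z^2\ge\eta'm^{1-g}$, with $\eta'>0$ depending only on $F$. The blocks are independent, so such a component exists with probability at least $1-\exp(-\eta nq^g)$. On this component, the principal submatrix of $N_\tau$ is $L_\tau^{\rm sym}(F)+O(q)$. Its norm exceeds $\lambda$ if $q_0$ is small.

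(ii) The upper bound is \eqref{eq:mainprob} with $g=1$. For each fixed $m$, a standard second moment computation shows that, with high probability, the number of components that are stars with $m$ leaves is of order $n$. Each gives $L_\tau^{\rm sym}$ the eigenvalue $r^{-1}\sqrt{m/(m+\tau)}$. The corresponding eigenspace meets the kernel of any matrix of rank $o(n)$ nontrivially. Letting $m$ grow gives the lower bound. It applies to $N_\tau$ because $P$ has rank one.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sbm}]
The matrix $L_\tau^{\rm sym}-N_\tau$ has rank at most $k$. So (i) follows from \eqref{eq:mainprob} with $g=1$ and \eqref{eq:deltasbm}.

For (ii), normalize $\sum_a\pi_av_a^2=1$. The matrix $L^{\rm rw}_\tau$ is self-adjoint for the inner product given by $D_\tau$. Its eigenvalues that are not outliers lie at distance at least $\Delta$ from $1/\zeta_p$. Hence
\[
\sin^2\phi\le\frac1{\Delta^2\,\y^TD_\tau\y}\sum_i\frac{(Z_i-\tau y_i/\zeta_p)^2}{d_i+\tau},\qquad Z_i=\sum_jA_{ij}\Big(y_j-\frac{y_i}{\zeta_p}\Big).
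\]
The variable $\y^TD\y$ has mean $nc-O(c\Phi)$ and variance $O(nc)$. So $\y^TD_\tau\y\ge nc/2$ with high probability.

Put $b=2/\sqrt{\pi_{\min}}$ and $\mu=\E d_i$. We have $|y_j-y_i/\zeta_p|\le b$ and $\sum_jP_{ij}(y_j-y_i/\zeta_p)=0$. Thus $\E Z_i^2\le b^2(\mu+1)$ and $Z_i^2/(d_i+\tau)\le b^2d_i$. If $\mu\le1$, the last bound gives $\E[Z_i^2/(d_i+\tau)]\le b^2$. If $\mu>1$, we separate the event $d_i<\mu/2$ and use Chernoff's bound:
\[
\E\frac{Z_i^2}{d_i+\tau}\le\frac{2b^2(\mu+1)}{\mu}+\frac{b^2\mu}2\exp(-\mu/8)\le6b^2 .
\]
Also $\tau^2y_i^2/(d_i+\tau)\le\tau/\pi_{\min}$. The sum over $i$ therefore has expectation at most $48n(1+\tau/\zeta_p^2)/\pi_{\min}$, which proves (ii).
\end{proof}

\subsection{Comments on the result}

\begin{enumerate}[leftmargin=0.2in]
\item \emph{The usual centering.} We have $A-P=(r^2X-A)/\tau$ and $\|L_\tau^{\rm sym}\|\le1$. So \eqref{eq:intro} implies
\[
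\big\|D_\tau^{-1/2}(A-P)D_\tau^{-1/2}\big\|\le\frac{1+\eps}{\sqrt{1+\tau}-1}.
\]
This is \eqref{eq:llv} with $d$ removed. The factor $\tau/(1+\tau)$ cannot simply be dropped from \eqref{eq:intro}. For $P_{ij}=c/n$, the isolated nodes alone make the left side above at least $c\exp(-c)/\tau-o(1)$, which exceeds $1$ for small $\tau$.

\item \emph{What a large eigenvalue certifies.} On the event \eqref{eq:intro}, any $\x$ with $L^{\rm rw}_\tau\x=s\x$ and $\x^TD_\tau\x=1$ satisfies
\[
\x^TP\x\ge\frac{1+\tau}{\tau}\Big(s-\frac{1+\eps}{\sqrt{1+\tau}}\Big).
\]
An eigenvalue above the noise level thus reflects structure in $P$, whether or not $P$ is a block model.

\item \emph{The value $\tau=\zeta_p^2-1$.} This value, proposed in \cite{dct}, is the one at which the noise level equals the population eigenvalue $1/|\zeta_p|$. For fixed $\zeta_p$, Corollary~\ref{cor:sbm}(ii) applies to every larger fixed $\tau$ if $\eps$ is small. Its error tends to zero when $c\to\infty$, however slowly. At equality one cannot expect a gap of order one at bounded degree, since star components produce eigenvalues arbitrarily close to $1/\sqrt{1+\tau}$.

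\item \emph{When $\tau$ must be large.} Let $\max P_{ij}\le n^{-\alpha}$ with $0<\alpha<1$ fixed. By Lemma~\ref{lem:cycles} and Theorem~\ref{thm:main}, \eqref{eq:intro} holds with high probability for each fixed $\tau\ge2/\alpha-2$. Conversely, the clique on $\lfloor r\rfloor+3$ nodes has $\|L^{\rm sym}_\tau\|>1/r$. By Theorem~\ref{thm:lower}(i), \eqref{eq:intro} then fails for some such $P$ and small $\eps$ whenever $\binom{\lfloor r\rfloor+2}2<1/\alpha$. So the regularization needed to guarantee \eqref{eq:intro} is $(2+o(1))/\alpha$ as $\alpha\to0$.

\item \emph{Choosing $\tau$ from the data.} For $\tau\le\tau'$ we have $\|N_{\tau'}\|\le\|N_\tau\|+(\tau'/\tau-1)(1+\|N_\tau\|)$. A union bound over a finite grid therefore gives \eqref{eq:intro} simultaneously for all $\tau$ in a fixed compact subset of $(0,\infty)$, at the cost of a constant factor in the probability.

\item \emph{Limits of the result.} The constant $\Gamma$ given by the proof is very large. The lower bounds concern the worst case and the Erd\H os--R\'enyi graph, and a particular $P$ may have a smaller noise level. Both $A$ and $P$ are normalized by the observed degrees. We do not bound the further error, treated in \cite{llv,chl}, of replacing them by expected degrees. Finally, we do not prove that $\tau=\zeta_p^2-1$ maximizes the clustering accuracy.
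\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

For a graph with independent edges and $\sum_j\delta_j^2$ small, a regularization $\tau$ leaves noise of size at most about $1/\sqrt{1+\tau}$ in the Laplacian, whatever the degrees. In the worst case, the probability of exceeding this level is governed by small dense subgraphs. The link with the Bethe-Hessian found in \cite{dct} thus leads to a sharp concentration inequality, which holds well beyond the block models for which the link was proposed.

The proof uses the form of the Laplacian mainly through the three inequalities \eqref{eq:cases} for a single edge. It would be interesting to find their analogues for weighted graphs and hypergraphs, and to replace the expansion in edge sets by one that tolerates dependent edges, as in nearest-neighbor graphs.

\end{document}
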